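# The trade-off between dates and resolution in the measurement of diffuse sub-pixel changes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many coarse pixels are needed to measure land-cover changes scattered below the pixel size. A fine reference map with $L$ labels is given. Each fine pixel changes label independently according to an unknown transition matrix, and only averages over blocks of $N$ fine pixels are observed, at $T$ dates. Each label has Gaussian intensities with $d$ unknown parameters, including its mean. We assume that the label proportions of the $n$ coarse pixels form a well-conditioned matrix, and that the transition matrix is positive and invertible, each row being largest on the diagonal. For almost all label means, the local minimax quadratic risk on the change rates then has order $\min(1,N^{r-2}/n)$, where $r$ is the least integer such that $\binom{T+r}{T}\ge L+d$. With a known noise covariance, the exponent $r-2$ equals $L-2$ for one date and vanishes with about $\sqrt{2L}$ dates. No coarse pixel needs to be unchanged. For $N$ large and $n$ polynomial in $N$, the rate persists when a fixed proportion of the coarse pixels, possibly a majority, is replaced at random by Gaussian noise.

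**Index Terms**—change detection, sub-pixel, mixture model, image series, cumulants, minimax risk

## I. INTRODUCTION

Satellites that revisit a site often usually have a coarse resolution. To follow objects smaller than their pixels, Robin, Moisan and Le Hégarat-Mascle [1] compare a coarse resolution (CR) series with an earlier high resolution (HR) label map. The mean intensity of each label is unknown. Their a-contrario method selects the subdomain whose fit by the linear mixture model is the most significant, and reports its complement as changed. It tolerates a majority of changed CR pixels, and improves on the iterative method of [2], which requires more dates than labels.

These methods rely on part of the CR image being unchanged, as do fusion methods based on spatial sparsity [3]. Scattered tree cuts or dispersed construction need not leave such a part. When the resolution ratio $N$ is large, every CR pixel receives its share of changes, and their average effect is absorbed into the unknown label means. Can the amount of change still be measured? And how many dates make up for a given loss of resolution?

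Here we answer both questions when HR pixels are relabeled independently, the intensities are Gaussian and the label proportions are well conditioned. Consider $L$ labels, $T$ dates and $d$ unknown parameters per label, and set

$$B_k=\binom{T+k}{T},\qquad r=\min\{k:\ B_k\ge L+d\}.\tag{1}$$

For almost all label means, and locally around any transition matrix as in the abstract, the change rates can be estimated consistently from $n$ CR pixels if and only if $n/N^{r-2}\to\infty$. For ten labels and a known noise covariance, the number of CR pixels required grows like $N^8$ with one date, $N^2$ with two and $N$ with three. With four dates it does not grow at all.

Several earlier works are close to this one. Higher order moments were used in [4] to unmix more classes than there are bands, the class statistics being learned beforehand. Transition matrices are estimated from aggregates in ecological regression [5] and in [6], but the new class counts are then observed, possibly with noise. The loss of information caused by long sums is studied for compound Poisson processes in [7], [8], with a complete one-parameter analysis and with impossibility results for richer models. To our knowledge, none of these works gives the rate for the present problem.

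Our tools are classical. The principle that the first identifying moment governs the sample size is central in mixture estimation [9] and orbit recovery [10]. Matching moments by the Borsuk–Ulam theorem appears in [11]. Identification rests on the generalized trisecant lemma [12], [13], applied to Gaussian moment varieties [15]. For a known covariance, the count in (1) is the known condition for general points to be isolated by their equations of degree $k$ [14]. Our contribution is to show, by matching bounds, that this count sets the exchange rate between dates and resolution.

The paper is organized as follows. Section II defines diffuse changes and shows that the single-date detector of [1] misses them for large $N$. Section III builds an estimator, and Section IV proves its optimality. Section V adds localized changes, and Section VI concludes.

## II. DIFFUSE CHANGES

### A. Image model

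Each of the $n$ CR pixels $y$ contains $N$ HR pixels $x$, which carry reference labels $l(x)\in\{1,\dots,L\}$, with $L\ge2$. Let $\alpha(y)\in\mathbb R^L$ be the vector of label proportions in $y$, and $A$ the $n\times L$ matrix with rows $\alpha(y)^\top$. The label map is *$\lambda$-spread* if

$$A^\top A\succeq\lambda nI,\tag{2}$$

where $\lambda>0$ is fixed. This holds, for instance, if each label entirely fills a proportion $\lambda$ of the CR pixels, but no pure pixel is required.

The intensities of label $j$ at the $T$ dates follow a Gaussian law $\mathcal N_{z_j}$ with class parameter $z_j=(\mu_j,\Sigma_j)$. The mean $\mu_j\in\mathbb R^T$ is unknown. The covariance $\Sigma_j$ is positive definite and lies in a given affine space $\mathcal S$ of symmetric matrices, so that $d=T+\dim\mathcal S$. A known covariance corresponds to $d=T$.

*Definition 2.1 (Diffuse change model):* Independently for each HR pixel $x$, a new label $j$ is drawn with probability $P_{l(x)j}$, then an intensity $u(x)$ with law $\mathcal N_{z_j}$. One observes the reference map and the averages $v(y)=N^{-1}\sum_{x\in y}u(x)$.

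Thus $u(x)$ has law $\nu_{l(x)}$, where $\nu_l=\sum_jP_{lj}\mathcal N_{z_j}$. If changes act on parcels of equal area nested in the CR pixels, the same model applies with parcels in place of HR pixels.

Let $\Theta$ be the set of parameters $\theta=(P,z_1,\dots,z_L)$ such that $P$ is stochastic and invertible, and $P_{ll}>P_{lj}$ for $j\ne l$. The last condition fixes the names of the new labels. We want to estimate the *change rates* $\rho_l=1-P_{ll}$, which may be close to $1-1/L$.

Throughout, $c$ and $C$ are positive constants that may depend on $L,T,\mathcal S,\lambda$ and the parameters under consideration. They never depend on $n$, $N$ or the label map.

### B. Behavior of the a-contrario detector

Let $T=1$. For a subdomain $D$ with $q=|D|-L\ge1$, let $\delta(v_D)$ be the least squares residual of $v$ on the columns of $A$, restricted to $D$. The number of false alarms of [1] is

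$$NFA(D)=n\binom n{|D|}F_q\!\left(\delta(v_D)^2/\hat\sigma^2\right),$$

where $F_q$ is the $\chi^2_q$ distribution function and $\hat\sigma^2$ the empirical variance of $v$. A minimizer is declared unchanged if its NFA is below 1.

*Proposition 2.1:* Fix $\zeta\in(0,1)$ and $\theta\in\Theta$ whose label means are not all equal. There is $C$ such that the following holds for $N\ge C$, $n>L$ and every $\lambda$-spread map. With probability at least $1-\zeta$, the minimal NFA is below 1 and every minimizer satisfies $n-|D|\le Cn/\log N$.

The proof is given in Appendix A. Almost the whole image is therefore validated, although the expected changed fraction of every CR pixel is at least $\min_l\rho_l$. The information must be sought in the distribution of the residuals.

## III. ESTIMATION FROM CUMULANTS

### A. Algorithm

For a multi-index $\beta\in\mathbb N^T$, let $\kappa_\beta\in\mathbb R^L$ collect the cumulants of index $\beta$ of $\nu_1,\dots,\nu_L$, and put $w_\beta=N^{1-|\beta|/2}\kappa_\beta$. By additivity, the cumulant of index $\beta$ of $\sqrt N\,v(y)$ is $\langle\alpha(y),w_\beta\rangle$. The linear mixture model thus holds at every order.

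Let $W(y)=\sqrt N(v(y)-\mathbb Ev(y))$. For $|\beta|\ge2$, the relation between moments and cumulants reads

$$\mathbb E\,W(y)^\beta=\langle\alpha(y),w_\beta\rangle+Q_\beta\big((\langle\alpha(y),w_\gamma\rangle)_{2\le|\gamma|<|\beta|}\big),\tag{3}$$

where $Q_\beta$ is a universal polynomial. Set $g(y)=(A^\top A)^{-1}\alpha(y)$. Given an order $k\ge2$ and a compact set $K\subset\Theta$, the algorithm is:

1. For $|\beta|=1$, compute $\hat w_\beta=\sqrt N\sum_yg(y)v(y)^\beta$.
2. Form the residuals $\hat W(y)=\sqrt N\,v(y)-(\langle\alpha(y),\hat w_\beta\rangle)_{|\beta|=1}$.
3. For $|\beta|=2,\dots,k$ in turn, compute
$$\hat w_\beta=\sum_yg(y)\Big[\hat W(y)^\beta-Q_\beta\big((\langle\alpha(y),\hat w_\gamma\rangle)_\gamma\big)\Big].$$
4. Set $\hat\kappa_\beta=N^{|\beta|/2-1}\hat w_\beta$, and return a minimizer $\hat\theta$ over $K$ of $\sum_{1\le|\beta|\le k}|\kappa_\beta(\theta)-\hat\kappa_\beta|^2$.

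The first three steps take $O(n)$ operations. The size of the last problem does not depend on $n$ or $N$.

*Proposition 3.1:* For a $\lambda$-spread map and $1\le|\beta|\le k$, uniformly in $\theta\in K$,

$$\mathbb E|\hat\kappa_\beta-\kappa_\beta|^2\le CN^{|\beta|-2}/n.$$

*Proof* — Call a random quantity *small* if its $L^p$ norm is at most $C_pn^{-1/2}$ for every finite $p$. We show that $\hat w_\beta-w_\beta$ is small.

Since $w_\beta$ is bounded for $|\beta|\ge2$, (3) shows that all moments of $W(y)$ are bounded. Moreover $|g(y)|\le1/(\lambda n)$ and $\sum_yg(y)\alpha(y)^\top=I$. The $W(y)$ being independent, the Marcinkiewicz–Zygmund inequality shows that

$$Z_\beta=\sum_yg(y)\big(W(y)^\beta-\mathbb E\,W(y)^\beta\big)$$

is small. For $|\beta|=1$ we have $\hat w_\beta-w_\beta=Z_\beta$. Hence $\hat W(y)-W(y)$ is small, uniformly in $y$, and so is $\hat W(y)^\beta-W(y)^\beta$ by Hölder's inequality. For $|\beta|\ge2$, (3) gives

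$$\hat w_\beta-w_\beta=Z_\beta+\sum_yg(y)\big[\hat W(y)^\beta-W(y)^\beta\big]-\sum_yg(y)\big[\hat Q_\beta(y)-Q_\beta(y)\big],$$

where $\hat Q_\beta(y)$ and $Q_\beta(y)$ are the values of the polynomial in Step 3 and in (3). The last bracket is small by induction on $|\beta|$ and Hölder's inequality. We conclude because $\sum_y|g(y)|\le1/\lambda$. □

### B. Identification of the parameters

Let $m_k(z)\in\mathbb R^{B_k}$ be the vector of moments of $\mathcal N_z$ of orders $0$ to $k$. It is a polynomial in $z$. For $k\ge2$, $z$ is in turn a polynomial in $m_k(z)$. The moments of the $\nu_l$ are the rows of

$$M_k(\theta)=P\,\mathbf m,$$

where $\mathbf m$ has rows $m_k(z_j)^\top$. As $P$ is invertible, $M_k(\theta)$ reveals the linear span of the vectors $m_k(z_j)$. The question is whether this span reveals the $z_j$.

*Definition 3.1:* The classes $(z_1,\dots,z_L)$ are *$k$-regular* if, for each $j$, the $L+d$ vectors

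$$m_k(z_1),\dots,m_k(z_L),\ \partial_1m_k(z_j),\dots,\partial_dm_k(z_j)$$

are linearly independent. They are *$k$-identifying* if, in addition, the span of the $m_k(z_j)$ contains no other vector $m_k(z)$.

*Proposition 3.2:* Let $k\ge2$.

(i) If $B_k\ge L+d$, then whatever the covariances, almost all means give $k$-regular classes.

(ii) If $B_k>L+d$, almost all $(z_1,\dots,z_L)$ are $k$-identifying.

*Proof* — (i) Fix $j$. The vector $m_k(z_j)$ and its $d$ derivatives are independent, because $m_k$ has a polynomial left inverse and its coordinate of order zero is constant.

For fixed $\Sigma$, the coordinate $\beta$ of $m_k(\mu,\Sigma)$ is $\mu^\beta$ plus terms of lower degree. These polynomials are linearly independent. Hence a given proper subspace contains $m_k(\mu,\Sigma)$ only for $\mu$ in a null set. Add the other $L-1$ vectors one at a time. Before each addition the span has dimension at most $L+d-1<B_k$, so Fubini's theorem gives the claim.

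(ii) We use the generalized trisecant lemma ([12, Proposition 2.6], see also [13, Theorem 1.1]). *Let $X\subset\mathbb P^{B-1}(\mathbb C)$ be an irreducible reduced variety of dimension $d$, not contained in a hyperplane. If $L+d<B$, the span of $L$ general points of $X$ meets $X$ in these points only.*

By the facts used in (i), the Zariski closure $X$ of the image of the complexified map $m_k$ satisfies these hypotheses with $B=B_k$. The tuples $(z_1,\dots,z_L)$ whose images are not general lie in a proper algebraic subset of $\mathbb C^{dL}$. Its real points form a null set. □

*Proposition 3.3:* Let $\theta_0\in K$. Assume that the classes of $\theta_0$ are $k$-identifying, or that they are $k$-regular and $K$ lies in a small enough ball around $\theta_0$. Then $\theta_0$ has a neighborhood $U$ such that, for every $\lambda$-spread map,

$$\sup_{\theta\in U\cap K}\mathbb E_\theta|\hat\theta-\theta|^2\le C\min(1,N^{k-2}/n).$$

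*Proof* — We first establish

$$|\theta'-\theta|\le C|M_k(\theta')-M_k(\theta)|\qquad(\theta\in U\cap K,\ \theta'\in K).\tag{4}$$

Suppose that a tangent vector at $\theta_0$ satisfies $\dot P\mathbf m+P\dot{\mathbf m}=0$. Each row of $\dot{\mathbf m}=-P^{-1}\dot P\mathbf m$ then lies in the span of the $m_k(z_j)$. Regularity forces $\dot z_j=0$ for all $j$, and then $\dot P=0$. The differential of $M_k$ is therefore injective, and the inequality in (4) holds for all $\theta,\theta'$ in some ball around $\theta_0$. This settles the regular case.

In the identifying case, let $\theta'\in\Theta$ satisfy $M_k(\theta')=M_k(\theta_0)$. The vectors $m_k(z'_j)$ span the same $L$-dimensional space as the $m_k(z_j)$. Hence $z'_j=z_{\pi(j)}$ for a permutation $\pi$, and $P'_{lj}=P_{l\pi(j)}$. Both matrices have their row maxima on the diagonal only, so $\theta'=\theta_0$. By compactness, $|M_k(\theta')-M_k(\theta)|$ is bounded below when $\theta'\in K$ is outside the preceding ball and $\theta$ is close enough to $\theta_0$. This proves (4).

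Write $\kappa$ for the family of cumulants of orders $1$ to $k$. Step 4 ensures $|\kappa(\hat\theta)-\kappa(\theta)|\le2|\hat\kappa-\kappa(\theta)|$. Moments are polynomials in cumulants, so (4) gives $|\hat\theta-\theta|\le C|\hat\kappa-\kappa(\theta)|$. Proposition 3.1 and the boundedness of $K$ complete the proof. □

## IV. THEORETICAL PERFORMANCES

### A. Impact of the resolution ratio

For $U\subset\Theta$, define the minimax risk

$$\mathcal R(U)=\inf_{\hat\rho}\ \sup_{\theta\in U}\ \mathbb E_\theta|\hat\rho-\rho(\theta)|^2,$$

the infimum being over all estimators. Note that $r\ge2$ in (1), since $B_1=T+1<L+d$.

*Theorem 4.1:* Let $\theta_0\in\Theta$. The following bounds hold for all $n$ and $N$.

(a) If the entries of $P$ are positive, then for every neighborhood $U$ of $\theta_0$ and every label map,
$$\mathcal R(U)\ge c\min(1,N^{r-2}/n).$$

(b) Whatever $P$ and the covariances, for almost all means, $\theta_0$ has a neighborhood $U$ in $\Theta$ such that, for every $\lambda$-spread map,
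$$\mathcal R(U)\le C\min(1,N^{r-2}/n).$$

(c) Let $r'=r$ if $B_r>L+d$, and $r'=r+1$ otherwise. For almost all class parameters, every compact $K\subset\Theta$ containing $\theta_0$ and every $\lambda$-spread map, the algorithm of order $r'$ has risk at most $C\min(1,N^{r'-2}/n)$, uniformly for $\theta\in K$ near $\theta_0$.

Parts (a) and (b) determine the order of the local minimax risk. Part (c) shows that no prior localization of $\theta_0$ is needed to attain it, except possibly when $B_r=L+d$. The upper bounds hold for the whole of $\theta$.

The lower bound relies on the following lemma, proved in Appendix B. We write $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$ for the Hellinger distance.

*Lemma 4.1:* Let $\theta,\theta'$ lie in a compact convex set of parameters with positive transition probabilities and positive definite covariances. Assume $M_{k-1}(\theta)=M_{k-1}(\theta')$. For every label map, the two laws of the CR series satisfy

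$$H^2\le CnN^{2-k}|\theta-\theta'|^2.$$

*Proof of Theorem 4.1* — Parts (b) and (c) follow from Propositions 3.2 and 3.3. In (b), take for $K$ the intersection of $\Theta$ with a small closed ball around $\theta_0$.

For (a), we move a single class and compensate with the transition matrix. Let $V$ be the $d$-dimensional space of variations of $z_1$ if $r\ge3$, and the $T$-dimensional space of variations of $\mu_1$ alone if $r=2$. For $h\in V$ and $a\in\mathbb R^L$ with $\sum_ja_j=0$, define $\theta(a,h)$ from $\theta_0$ by

$$z_1\to z_1+h,\qquad P_{lj}\to P_{lj}+P_{l1}a_j.$$

For $|(a,h)|\le t_0$ with $t_0$ small, these parameters form a compact convex subset of $U$ with positive transition probabilities. Their mixtures are

$$\nu_l=\sum_{j\ne1}P_{lj}\mathcal N_{z_j}+P_{l1}\,\omega(a,h),\qquad
\omega(a,h)=(1+a_1)\mathcal N_{z_1+h}+\sum_{j\ne1}a_j\mathcal N_{z_j}.$$

The signed measure $\omega(a,h)$ has mass one and does not depend on $l$. Its moments of orders $1$ to $r-1$ define a continuous map into $\mathbb R^{B_{r-1}-1}$, and

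$$B_{r-1}-1\le L-2+\dim V.$$

This follows from the minimality of $r$ when $r\ge3$, and from $B_1-1=T$ when $r=2$. The right-hand side is the dimension of the sphere $|(a,h)|=t$. By the Borsuk–Ulam theorem, for each $t\le t_0$ this sphere contains a point such that $\theta_+=\theta(a,h)$ and $\theta_-=\theta(-a,-h)$ have the same $M_{r-1}$.

The equality of the moments of $\omega(a,h)$ and $\omega(-a,-h)$ gives

$$|m_{r-1}(z_1+h)-m_{r-1}(z_1-h)|\le C|a|.$$

The mean is a moment of order one, and the covariance is a polynomial in the moments of order at most two. By the choice of $V$, it follows that $|h|\le C|a|$, so $|a|\ge ct$. Since $\rho_l(\theta_-)-\rho_l(\theta_+)=2P_{l1}a_l$, we obtain

$$|\rho(\theta_+)-\rho(\theta_-)|\ge ct,\qquad|\theta_+-\theta_-|\le Ct.$$

Take $t^2=t_1^2\min(1,N^{r-2}/n)$ with $t_1\le t_0$ small enough. Lemma 4.1 gives $H\le1/2$, so the densities $f_\pm$ of the data satisfy $\int\min(f_+,f_-)\ge1/2$. For any estimator, the sum of the risks at $\theta_+$ and $\theta_-$ is at least

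$$\tfrac12|\rho(\theta_+)-\rho(\theta_-)|^2\int\min(f_+,f_-)\ge ct^2.\qquad\square$$

The ambiguity can be large. Take one date, a known variance, means $(-1,0,1)$, and $P$ with diagonal entries $0.8$ and other entries $0.1$. Compare with the means $(-1.25,0,1.25)$ and

$$P'=\begin{pmatrix}0.568&0.424&0.008\\0.064&0.872&0.064\\0.008&0.424&0.568\end{pmatrix}.$$

The moments agree up to order two. The first label has lost 20% of its area in one scene and 43.2% in the other. Yet, by Lemma 4.1, no test asymptotically beats chance when $n/N\to0$.

### B. Impact of the number of dates

The table gives the exponent $r-2$ for $L=10$, the number of labels used in the land-cover experiment of [1].

| Covariance of each label | $d$ | $T=1$ | $T=2$ | $T=3$ | $T=4$ | $T=5$ |
|---|---|---|---|---|---|---|
| known | $T$ | 8 | 2 | 1 | 0 | 0 |
| unknown, scalar | $T+1$ | 9 | 2 | 1 | 0 | 0 |
| unknown, diagonal | $2T$ | 9 | 2 | 1 | 1 | 0 |
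| unknown, arbitrary | $T(T+3)/2$ | 9 | 2 | 1 | 1 | 1 |

The image model of [1] has one unknown variance common to all labels. Since (b) holds for all covariances, its risk lies between the rates of the first two rows, which coincide here for $T\ge2$.

By (1), the exponent vanishes exactly when

$$T(T+1)/2-\dim\mathcal S\ \ge\ L-1.$$

With a known covariance this takes about $\sqrt{2L}$ dates. With arbitrary unknown covariances it never happens.

On a territory of $nN$ HR pixels, Theorem 4.1 also gives the coarsest usable sensor. Under the hypotheses of (a) and (b), local consistency is possible exactly when $N^{r-1}$ is negligible compared with this number of HR pixels.

### C. Exceptional cases

Additional dates help only if they display the label means in more dimensions.

*Proposition 4.1:* Assume that the covariance is known and the means are distinct. Then the classes are $L$-identifying, so Theorem 4.1(c) holds with exponent $L-2$. If the means are also collinear, Theorem 4.1(a) holds with exponent $L-2$, whatever $T$.

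*Proof* — The linear forms in $m_L(\mu,\Sigma)$ are exactly the polynomials of degree at most $L$ in $\mu$. For each $j$, some product $f_j$ of $L-1$ affine functions vanishes at every $\mu_i$, $i\ne j$, and not at $\mu_j$. So the $m_L(z_j)$ are independent. For $h\ne0$, the polynomial $f_j(\mu)\langle h,\mu-\mu_j\rangle$ vanishes at all the means and has a nonzero derivative along $h$ at $\mu_j$. This gives regularity. Any other point is separated from the means by a product of $L$ affine functions, so the classes are identifying.

In the collinear case, repeat the proof of (a) with $V$ the direction of the line. Then $\omega(a,h)$ is the convolution of a fixed Gaussian with a signed measure of mass one on the line. Its moments up to order $L-1$ are determined by $L-1$ moments along the line, and the sphere has dimension $L-1$. The rest of the argument is unchanged. □

In particular, for one date and a known variance, the exponent is $L-2$ for all distinct means.

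The extra order in Theorem 4.1(c) cannot be removed in general. Take $T=1$, $L=2$ and unknown variances, so that $r=3$ and $B_3=L+d$. Let $z_1=(0,1)$ and $z_2=(1,5/4)$. The mixture $\frac18\mathcal N_{z_1}+\frac78\mathcal N_{z_2}$ has zero third cumulant, so it shares its first three moments with $\mathcal N_{z_2'}$, where $z_2'=(7/8,85/64)$. Replacing $z_2$ by $z_2'$ and the change rates $(1/4,1/4)$ by $(2/7,1/7)$ therefore preserves $M_3$. By Lemma 4.1, separating these two scenes requires $n\ge cN^2$, whereas the generic local threshold is $N$.

This persists for nearby parameters. Indeed, the weight that cancels the third cumulant is $\frac12+\frac32(\Sigma_2-\Sigma_1)/(\mu_2-\mu_1)^2$, which varies continuously.

## V. THE CASE OF LOCALIZED CHANGES

In [1], robustness is tested by replacing random CR pixels with impulse noise. We now combine such replacements with diffuse changes. Each CR pixel is independently kept with an unknown probability $p\ge p_0>0$. Otherwise it is replaced by an independent Gaussian vector with covariance at least $\sigma_0^2I$, $\sigma_0>0$. The mean and covariance of this vector are unknown and may depend on the pixel.

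*Theorem 5.1:* Fix $p_0$, $\sigma_0$ and an integer $J\ge1$. In this model, Theorem 4.1 remains valid for $N\ge C$ and $n\le N^J$, with Steps 1–3 of the algorithm replaced by the procedure of Appendix C. The constants also depend on $p_0,\sigma_0,J$.

The proof is given in Appendix C. A consensus step first locates the means to within $O(N^{-1/2})$. The cumulants are then read from the characteristic function of the residuals, at frequencies where the replaced pixels contribute exponentially little in expectation.

## VI. CONCLUSION

In the model studied here, diffuse changes can be measured even when no CR pixel is unchanged. For almost all label means, the local cost of a coarse resolution is a power of $N$ whose exponent is given by the count (1). With a known covariance, about $\sqrt{2L}$ dates remove this cost.

The results concern orders of magnitude for fixed $L$, $T$, $\lambda$ and class parameters. The constants are not evaluated, and no experiment is reported. The model assumes independent relabeling among existing labels and exact block averaging. It remains open to determine the exponent when new labels appear, or when the reference map is so finely mixed that $\lambda$ tends to zero.

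## APPENDIX A
## PROPOSITION 2.1

*Proof* — Let $\tau^2$ be the smallest class variance. Then $v$ has the law of $X+\tau N^{-1/2}G$, where $G$ is a standard white noise independent of $X$. The residual $\delta(v_D)$ is at least the norm of the projection of $v_D$ on a fixed $q$-dimensional space. The Gaussian measure of a centered ball is largest for a zero mean [1, Lemma B.1]. Conditioning on $X$ therefore gives $\mathbb P(N\delta(v_D)^2/\tau^2\le x)\le F_q(x)$. By a union bound, with probability at least $1-\zeta/2$,

$$n\binom n{|D|}F_q\big(N\delta(v_D)^2/\tau^2\big)\ge\zeta/2\quad\text{for all }D.\tag{5}$$

Let $\bar\mu=P\mu$, so that $\mathbb Ev=A\bar\mu$. By Markov's inequality, $|v-A\bar\mu|^2\le Cn/N$ with probability at least $1-\zeta/2$. We work on these two events.

The vector $\bar\mu$ is not constant, because $P$ is invertible and $P\mathbf 1=\mathbf 1$. The empirical variance of $A\bar\mu$ is $\min_t|A(\bar\mu-t\mathbf 1)|^2/n$, which is bounded below by (2). Hence $c\le\hat\sigma^2\le C$ for large $N$.

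A change of variable shows that $F_q(tx)\ge t^{q/2}F_q(x)$ for $t\le1$. With $t=\tau^2/(N\hat\sigma^2)$, (5) yields

$$NFA(D)\ge(\zeta/2)(c/N)^{q/2}.$$

For the whole domain, put $q_0=n-L\ge n/(L+1)$. Since $F_q(x)\le(ex/q)^{q/2}$, its NFA is at most $n(C/N)^{q_0/2}$, hence at most $(C/N)^{q_0/2}$ for a larger $C$. This is below 1 for large $N$. Comparing the two bounds at a minimizer gives $(q_0-q)\log N\le Cn$. □

## APPENDIX B
## LEMMA 4.1

*Proof* — The idea is to pool a Gaussian part of the noise of all $N$ HR pixels, then to exchange these pixels one at a time, as in Lindeberg's method.

Choose $\tau>0$ such that $\Sigma_j\succ\tau^2I$ on the whole parameter set. In law, $u(x)=Y(x)+\tau G(x)$, where the $G(x)$ are independent standard Gaussian vectors and $Y(x)$ is the mixture with covariances $\Sigma_j-\tau^2I$. The moments of $Y(x)$ up to order $k-1$ are the same under $\theta$ and $\theta'$. With $\varepsilon=N^{-1/2}$,

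$$\sqrt N\,v(y)=\varepsilon\sum_{x\in y}Y(x)+\tau G$$

in law, for a single standard Gaussian vector $G$.

Pass from $\theta$ to $\theta'$ by changing the law of one $Y(x)$ at a time. Adding an independent variable does not increase $H$. By the triangle inequality, the distance between the two laws of $v(y)$ is at most

$$N\max_lH(f_{\theta,\varepsilon},f_{\theta',\varepsilon}),\tag{6}$$

where $f_{\theta,\varepsilon}$ is the density of $\varepsilon Y+\tau G$ for a pixel with reference label $l$.

This density is a mixture of Gaussians with means $\varepsilon\mu_j$ and covariances $(1-\varepsilon^2)\tau^2I+\varepsilon^2\Sigma_j$. For $\varepsilon\in[0,1]$, the weights are bounded below and the covariances stay in a compact set of positive definite matrices. Each partial derivative of $f(w)$ with respect to $(\theta,\varepsilon)$ is thus bounded by $C(1+|w|)^Cf(w)$. Consequently, each partial derivative of $\sqrt f$ is bounded by $C(1+|w|)^C\sqrt{f(w)}$, and has a bounded $L^2$ norm.

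Let $\varphi_\tau$ be the density of $\tau G$. Since $f_{\theta,\varepsilon}(w)=\mathbb E\varphi_\tau(w-\varepsilon Y)$,

$$\partial_\varepsilon^if_{\theta,\varepsilon}(w)\big|_{\varepsilon=0}=\mathbb E\big[(-\langle Y,\nabla\rangle)^i\varphi_\tau(w)\big].$$

For $i<k$ this is the same for $\theta$ and $\theta'$. By the chain rule, so is $\partial_\varepsilon^i\sqrt f$ at $\varepsilon=0$. Taylor's formula in $\varepsilon$, followed by integration along the segment $[\theta,\theta']$, gives

$$H(f_{\theta,\varepsilon},f_{\theta',\varepsilon})\le\frac{\varepsilon^k}{k!}\,|\theta-\theta'|\,\sup\big\|\nabla_\theta\partial_\varepsilon^k\sqrt f\big\|_2\le C\varepsilon^k|\theta-\theta'|.$$

So (6) is at most $CN^{1-k/2}|\theta-\theta'|$. The CR pixels are independent and $H^2$ is subadditive on products, which proves the lemma. □

## APPENDIX C
## THEOREM 5.1

*Proof* — For fixed $p$ and fixed replacement laws, the new data are a randomized function of the original data. The lower bound therefore persists.

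For the upper bounds, we construct estimates with $\mathbb E[|\hat w_\beta-w_\beta|^2\mathbf 1_{\mathcal E}]\le C/n$ for $1\le|\beta|\le k$, on an event $\mathcal E$ of probability at least $1-C/n$. The proof of Proposition 3.3 then applies, the complement of $\mathcal E$ contributing at most $C/n$ to the risk.

*Consensus.* Let $\bar\mu$ be the $L\times T$ matrix whose rows are the means of the $\nu_l$, and let $W(y)$ refer to the data before replacement. Choose $b$ such that $\mathbb P(|W(y)|_\infty\ge b)\le\lambda/8$ for all $y$ and all $\theta\in K$. For an $L\times T$ matrix $M$, let $S(M)$ be the proportion of pixels satisfying

$$|v(y)-M^\top\alpha(y)|_\infty\le b/\sqrt N.$$

Then $\mathbb ES(\bar\mu)\ge p(1-\lambda/8)$.

Suppose that a column $h$ of $M-\bar\mu$ satisfies $\sqrt N|h|\ge2b\sqrt{2/\lambda}$. By (2) and $|\alpha(y)|\le1$, a proportion at least $\lambda/2$ of the pixels satisfy $\langle\alpha(y),h\rangle^2\ge\lambda|h|^2/2$. Such a pixel, if kept, is counted only when $|W(y)|_\infty\ge b$. A replaced pixel is counted with probability at most $C/\sqrt N$. For large $N$, therefore,

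$$\mathbb ES(M)\le p(1-\lambda/2+\lambda/8)+C/\sqrt N\le\mathbb ES(\bar\mu)-p_0\lambda/8.$$

The sets defining $S$ are intersections of $2T$ half-spaces in the variables $(\alpha,v)$, so they form a Vapnik–Chervonenkis class. The Vapnik–Chervonenkis inequality, whose proof only uses independence, gives $\sup_M|S(M)-\mathbb ES(M)|<p_0\lambda/16$ on an event $\mathcal E$ of probability at least $1-C/n$.

Take a maximizer of $S$ and round its entries to $N^{-1/2}\mathbb Z$. On $\mathcal E$, the result $\tilde\mu$ belongs to a deterministic set of bounded cardinality, whose elements are within $C/\sqrt N$ of $\bar\mu$. Summing the error bounds over this set (Le Cam's discretization argument), we may treat $\tilde\mu$ as deterministic.

*Characteristic functions.* Put $\tilde W(y)=\sqrt N(v(y)-\tilde\mu^\top\alpha(y))$. Let $\Lambda_l$ be the logarithm of the characteristic function of $\nu_l$. Near the origin it has bounded derivatives of each order, uniformly on $K$. Define

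$$\psi_l(\xi)=N\Lambda_l(\xi/\sqrt N)-i\sqrt N\langle\xi,\tilde\mu_l\rangle.$$

There is a constant $\xi_0>0$ such that $|\psi_l(\xi)|\le1$ for $|\xi|\le\xi_0$. With $R=\max(k,J+1)$, Taylor's formula gives, on this ball,

$$\psi_l(\xi)=\sum_{1\le|\beta|\le R}(w_\beta)_l\frac{(i\xi)^\beta}{\beta!}-i\sqrt N\langle\xi,\tilde\mu_l\rangle+O(N^{(1-R)/2}).\tag{7}$$

The remainder is $O(n^{-1/2})$ because $n\le N^J$.

Fix a finite set $\Xi$ of nonzero points of this ball that determines the polynomials of degree at most $R$. For $\xi\in\Xi$, let $\Psi=(\log p+\psi_l(\xi))_l$. Since the proportions sum to one,

$$\mathbb E\,e^{i\langle\xi,\tilde W(y)\rangle}=e^{\alpha(y)^\top\Psi}+O\big(e^{-N\sigma_0^2|\xi|^2/2}\big),$$

where the last term comes from the replacement and is $O(n^{-1/2})$. Set

$$F(\Psi)=\frac1n\sum_y\alpha(y)e^{\alpha(y)^\top\Psi},\qquad\hat F=\frac1n\sum_y\alpha(y)e^{i\langle\xi,\tilde W(y)\rangle}.$$

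By independence, $\mathbb E|\hat F-F(\Psi)|^2\le C/n$.

The vector $\Psi$ lies in the convex box defined by $\log p_0-1\le\operatorname{Re}\Psi_l\le1$ and $|\operatorname{Im}\Psi_l|\le1$. For two points $\Psi$ and $\Psi+\Delta$ of this box,

$$\operatorname{Re}\,\bar\Delta^\top\big(F(\Psi+\Delta)-F(\Psi)\big)=\frac1n\sum_y|\alpha(y)^\top\Delta|^2\int_0^1\operatorname{Re}\,e^{\alpha(y)^\top(\Psi+s\Delta)}\,ds\ \ge\ \frac{\lambda p_0\cos1}{e}|\Delta|^2.$$

A minimizer $\hat\Psi$ of $|F-\hat F|$ over the box therefore satisfies $\mathbb E|\hat\Psi-\Psi|^2\le C/n$.

By (7), we have estimated on $\Xi$, with quadratic error $C/n$, the values of $L$ polynomials of degree at most $R$. Interpolation gives their coefficients with the same accuracy. The unknown $\log p$ affects only the constant terms, and $\tilde\mu$ is known. The other coefficients provide the required estimates $\hat w_\beta$. □

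## REFERENCES

[1] A. Robin, L. Moisan, and S. Le Hégarat-Mascle, "An a-contrario approach for sub-pixel change detection in satellite imagery," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 32, no. 11, pp. 1977–1993, 2010.

[2] S. Le Hégarat-Mascle, C. Ottlé, and C. Guérin, "Land cover change detection at coarse spatial scales based on iterative estimation and previous state information," *Remote Sens. Environ.*, vol. 95, pp. 464–479, 2005.

[3] V. Ferraris, N. Dobigeon, and M. Chabert, "Robust fusion algorithms for unsupervised change detection between multi-band optical images: A comprehensive case study," arXiv:1804.03068, 2018.

[4] P. Bosdogianni, M. Petrou, and J. Kittler, "Mixture models with higher order moments," *IEEE Trans. Geosci. Remote Sens.*, vol. 35, no. 2, 1997.

[5] L. Goodman, "Ecological regressions and behavior of individuals," *Amer. Sociol. Rev.*, vol. 18, 1953.

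[6] G. Bernstein and D. Sheldon, "Consistently estimating Markov chains with noisy aggregate data," in *Proc. AISTATS*, 2016.

[7] C. Duval and M. Hoffmann, "Statistical inference across time scales," *Electron. J. Statist.*, vol. 5, 2011.

[8] C. Duval, "When is it no longer possible to estimate a compound Poisson process?" *Electron. J. Statist.*, vol. 8, 2014.

[9] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, no. 4, 2020.

[10] A. Bandeira, B. Blum-Smith, J. Kileel, J. Niles-Weed, A. Perry, and A. Wein, "Estimation under group actions: Recovering orbits from invariants," *Appl. Comput. Harmon. Anal.*, vol. 66, 2023.

[11] M. Hardt and E. Price, "Tight bounds for learning a mixture of two Gaussians," in *Proc. STOC*, 2015.

[12] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, no. 1, pp. 151–178, 2002.

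[13] K. Ranestad, A. Seigal, and K. Wang, "A real generalized trisecant trichotomy," arXiv:2409.01356, 2024.

[14] F. Gesmundo, L. Kayser, and S. Telen, "Hilbert functions of chopped ideals," arXiv:2307.02560, 2023.

[15] C. Améndola, J.-C. Faugère, and B. Sturmfels, "Moment varieties of Gaussian mixtures," *J. Algebr. Stat.*, vol. 7, 2016.
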